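# Differential Privacy Restores the Exponential Speedup of Quantum Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum recommendation algorithm of Kerenidis and Prakash lost its exponential speedup to Tang's classical algorithm. Li, Ying and Guan have argued that the two algorithms also offer the same differential privacy (DP). We show that the speedup returns, at constant error, once privacy is required against changes of unit spectral norm.

Consider $m\times n$ real preference matrices with singular value threshold $\sigma$, and measure changes in the Schatten $p$-norm, $2\le p\le\infty$. In the usual low-rank regime, a polylogarithmic-time quantum algorithm attains the optimal Rényi privacy parameter $\tilde\Theta(1/\sigma^2)$. The optimal parameter for classical algorithms that make $q$ sampling and query operations is
$$\tilde\Theta\left(\frac1{\sigma^2}\Big(1+\frac{\min\{m,n/q\}^{1-2/p}}{q}\Big)\right).$$
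For the spectral norm, matching the quantum algorithm therefore takes $\tilde\Theta(\min\{m,\sqrt n\})$ classical queries. The gap is exponential for every fixed $p>2$ and disappears at the Frobenius norm. We also prove an exponential separation under $(\varepsilon,\delta)$-DP for a quantum algorithm that adds no noise.

## 1 Introduction

Linear algebra on low-rank data was once a leading candidate for exponential quantum speedups in machine learning. The best-known example is the algorithm of Kerenidis and Prakash [1]. It projects a user's preferences onto the leading singular vectors of a rating matrix and measures the result to obtain an item. Tang [2] showed that a classical algorithm can do the same in polylogarithmic time from the same data structure. Her method extends to general singular value transformations [4, 5], and the gap that remains in the Frobenius norm is quartic [5, 6].

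These comparisons concern time and accuracy. A recommender must also protect its data. Li, Ying and Guan [3] began the study of both algorithms under DP, and proposed that measurement itself can serve as a *passive* privacy mechanism. They model the two algorithms by one idealized output distribution, so the two receive the same guarantee. They leave the effect of implementation errors open.

Two algorithms whose outputs agree to within one percent can, however, have very different privacy. This leads to the following question.

> *If a recommendation must be both fast and private, can a classical algorithm still keep up with the quantum one?*

The answer depends on which changes must be hidden. Call two matrices $p$-neighbours if their difference has Schatten $p$-norm at most one. The case $p=2$ includes a change to one rating. The case $p=\infty$ is the spectral-norm relation used in private low-rank approximation [7, 8]. It also includes simultaneous changes by many users.

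**Theorem 1 (Main Result Preview, Informal).** *Consider low-rank recommendation with constant error on $n\times n$ real matrices whose mean-square entry is at most one.*

1. *A quantum algorithm running in time $\mathrm{polylog}(n)$ has Rényi privacy parameter $\tilde O(1/n^2)$ for every $p\ge2$. This is optimal regardless of running time.*
2. *The number of classical queries needed for the same privacy is $\tilde\Theta\big(n^{(p-2)/(2p-2)}\big)$. For spectral-norm neighbours it is $\tilde\Theta(\sqrt n)$.*

The lower bound asks very little of the classical algorithm. It need only return a liked item with probability $0.9$ when all users like the same items.

**Technical challenge and our technique.** At constant error, a classical algorithm has room to add noise, discard suspicious columns and subsample. A lower bound must exclude all such strategies.

We perturb $r$ columns with zero-mean noise, strong enough that $q$ queries cannot tell a liked item from an unliked one. The spectral norm of this noise hardly grows with $r$ until $r$ reaches $m$. The probability mass that a classical algorithm must misplace grows linearly in $r$. A quantum algorithm is barely affected, because the noise cancels in its amplitudes.

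For the matching classical upper bound, we estimate a squared amplitude by a product of two independent estimates. We keep the product nonnegative by adding a small term that depends on the data only through the few heavy columns.

**Comparison to earlier separations.** An exponential separation from quantum-inspired algorithms is known for sparse, full-rank linear systems [18], a problem that is classically hard without privacy. Our problem is classically easy without privacy. To our knowledge, this is the first proof that DP restores an exponential speedup to a dequantized algorithm.

Our contributions are the following.

1. **Optimal quantum privacy.** We analyze an implementable quantum algorithm, including its finite precision. Its privacy needs neither incoherence nor a spectral gap.
2. **The classical time–privacy tradeoff.** We prove upper and lower bounds that match up to logarithmic factors for every $p\ge2$. With the row-wise access of [1, 2], the lower bound also holds for expected time.
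3. **A separation for a passive mechanism.** For a single request under $(\varepsilon,\delta)$-DP, a noise-free quantum algorithm is exponentially faster than every equally private classical one.

**Organization of the paper.** Sec. 2 gives background, Sec. 3 the algorithms and Sec. 4 the threat model. Sec. 5 develops the perturbation tools, and Sec. 6 proves the main results. Sec. 7 compares the algorithms and states the limitations. One sampling lemma is proved in Appendix A.

## 2 Preliminaries

### 2.1 Linear Algebra

We write $\|\cdot\|$ for the Euclidean and spectral norms. The Schatten norm $\|E\|_p$ is the $\ell_p$ norm of the singular values of $E$, so $\|E\|_2=\|E\|_F$. Deleting columns does not increase it. If $E$ has rank at most $r$ and $p\ge2$, then
$$\|E\|\le\|E\|_p\le r^{1/p}\|E\|,\qquad \|E\|_F^2\le r^{1-2/p}\|E\|_p^2.\tag{1}$$
For $y\ne0$, let $\mathcal D_y(j)=y_j^2/\|y\|^2$. The total variation distance satisfies $\mathrm{TV}(\mathcal D_y,\mathcal D_w)\le2\|y-w\|/\|w\|$ [2].

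We use two standard bounds on random matrices.

**Fact 1** ([12, Thm. 4.4.5]). If an $m\times r$ matrix $E$ has independent mean-zero entries bounded by $\nu$, then $\|E\|\le C\nu(\sqrt m+\sqrt r+t)$ with probability at least $1-2e^{-t^2}$. Here $C$ is an absolute constant.

**Fact 2** ([13, Thm. 5.1.1]). If $X_i$ are independent positive semidefinite $r\times r$ matrices with $\|X_i\|\le b$, then $\mathbb E\|\sum_iX_i\|\le2\|\sum_i\mathbb EX_i\|+b\ln r$.

### 2.2 Data Access and Quantum Computation

*Sampling and query access* to a vector $y$ lets an algorithm read an entry, read $\|y\|$, or sample from $\mathcal D_y$. *Row access* to a matrix gives this access to every row and to the vector of row norms. This is the model of [2]. *Two-sided access* gives row access to both the matrix and its transpose. Each operation counts as one query. Classical running times assume unit-cost real arithmetic.

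The quantum algorithm uses the row-wise data structure of [1] and the following two results.

**Fact 3** ([9, Lemma 25]). For $\kappa\in(0,1)$ and $\eta\in(0,1/2)$, there is an efficiently computable odd real polynomial $\chi$ of degree $O(\log(1/\eta)/\kappa)$ such that $|\chi|\le1$ on $[-2,2]$ and $|\chi(t)-\mathrm{sign}(t)|\le\eta$ for $\kappa\le|t|\le2$.

**Fact 4** ([1], [9, Cor. 18 and Lemma 50]). Let $T$ and a unit vector $x$ be stored in the data structure of [1], and let $F'\ge\|T\|_F$. Let $f$ be an even real polynomial of degree $d$, bounded by one on $[-1,1]$, and put $v=f(\sqrt{T^\top T}/F')x$. There is a quantum circuit that returns $j$ with probability $v_j^2$ and otherwise reports failure. It can be implemented to total variation error $\xi$ in time $d\cdot\mathrm{polylog}(mnd/\xi)$.

One extra single-qubit rotation changes the usual normalization $\|T\|_F$ to $F'$.

### 2.3 Recommendation Problem

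The public parameters are the number of users $m$, the number of items $n\ge30$, a threshold $\sigma\ge1$, and
$$K\ge8,\qquad 0<\beta\le\tfrac14,\qquad 0<\alpha\le\tfrac1{10}.$$
Put $F=\sigma\sqrt K$ and $\ell=\ln(1/(\alpha\beta))$. A database is an element of the convex set
$$\mathcal T=\{T\in\mathbb R^{m\times n}:\|T\|_F\le F\}.$$
A request is a unit vector $x\in\mathbb R^n$, given with sampling and query access. Let $\Pi$ project onto the right singular vectors of $T$ with singular value at least $\sigma$. Its rank $k$ is at most $K$.

**Definition 1 (Accuracy).** An algorithm with output in $[n]$ is *accurate* if its output is within total variation distance $\alpha$ of $\mathcal D_{\Pi x}$ whenever $T$ has no singular value in $(\sigma/2,\sigma)$ and $\|\Pi x\|^2\ge\beta$.

If $x$ is the normalized $i$-th row of $T$, then $\Pi x$ is proportional to the $i$-th row of the rank-$k$ truncation of $T$. This gives the distribution studied in [3].

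In the *typical regime*, $K$, $1/\alpha$, $1/\beta$ and $\log\sigma$ are at most $\mathrm{polylog}(mn)$. A tilde hides such factors.

### 2.4 Differential Privacy

Databases $T,T'\in\mathcal T$ are *$p$-neighbours* if $\|T-T'\|_p\le1$. Let $P,P'$ be the output distributions of an algorithm on two neighbours with the same request.

**Definition 2 (Privacy).** The algorithm is *$(\varepsilon,\delta)$-DP* if $P(\mathcal E)\le e^\varepsilon P'(\mathcal E)+\delta$ for all such pairs and all events $\mathcal E$. It is *$\rho$-private up to order $\omega$* if, for all such pairs,
$$D_\lambda(P\|P'):=\frac1{\lambda-1}\ln\sum_jP(j)^\lambda P'(j)^{1-\lambda}\le\lambda\rho\qquad(1\le\lambda\le\omega).$$
Here $D_1$ is the relative entropy.

The second notion is Rényi DP [10] in the truncated form of [11]. The parameter $\rho$ adds under adaptive composition. For $1<\lambda\le\omega$, it implies $\big(\lambda\rho+\frac{\ln(1/\delta)}{\lambda-1},\delta\big)$-DP [10].

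We also use the Hellinger metric $h(P,P')=\|\sqrt P-\sqrt{P'}\|$. It satisfies
$$\mathrm{TV}\le h,\qquad \big|\sqrt{P(\mathcal E)}-\sqrt{P'(\mathcal E)}\big|\le h,\qquad h^2\le D_1.\tag{2}$$
The quantity $1-h^2/2$ is at least $1-\mathrm{TV}$, and it multiplies over independent runs. In particular, $h^2$ is subadditive over independent runs.

## 3 Quantum and Quantum-Inspired Recommendation Algorithms

### 3.1 A Common Template

Take $\chi$ from Fact 3 with $\kappa=\sigma/(8F)$ and $\eta=\alpha\sqrt\beta/24$. Define the filter
$$f(t)=\tfrac14\big(\chi(t-3\kappa)-\chi(t+3\kappa)+2\chi(3\kappa)\big).$$
It is even, vanishes at zero, is bounded by one on $[-1,1]$, and has degree $d=O(\sqrt K\,\ell)$. It is within $\eta$ of $0$ for $|t|\le2\kappa$, and within $\eta$ of $1/2$ for $4\kappa\le|t|\le1$.

Define $H$ and $v\in\mathbb R^n$ by
$$H=\frac1{2F}\begin{pmatrix}0&T\\T^\top&0\end{pmatrix},\qquad f(H)\binom0x=\binom0v.$$
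Then $\|H\|\le1/2$, $\|H\|_F\le1$ and $\|v\|\le1$. Under the conditions of Definition 1, $\|2v-\Pi x\|\le2\eta$.

Put $\gamma=\alpha\beta/60$. Each of our algorithms is specified by a number $M\ge2$ and a nonnegative *floor* $\phi\in\mathbb R^n$ with $\|\phi\|^2\le2\gamma$. The floor may depend on $T$.

**Definition 3 (Round).** A *round* returns an item with probability at most $3/4$, returns $\bot$ otherwise, and satisfies
$$\sum_j\Big|\Pr[j]-\frac{v_j^2+\phi_j^2}{M}\Big|\le\xi:=\frac1M\min\Big\{\frac1{F^2},\frac\gamma{4n}\Big\}.\tag{3}$$
The associated algorithm runs $R=\lceil(6M/\beta)\ln(2/\alpha)\rceil$ independent rounds. It outputs the first item returned, or item 1 if there is none.

**Lemma 1.** *Every algorithm of this form is accurate.*

**Proof.** Under the conditions of Definition 1, $\|v\|^2\ge(\sqrt\beta-2\eta)^2/4\ge\beta/5$. Condition on a round returning an item. Its distribution differs from $\mathcal D_{\Pi x}$ for three reasons:

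- the error in (3) contributes at most $M\xi/\|v\|^2\le\alpha/6$;
- the floor contributes at most $\|\phi\|^2/\|v\|^2\le\alpha/6$;
- the filter contributes at most $4\eta/\sqrt\beta=\alpha/6$.

A round returns an item with probability at least $\beta/(5M)-\xi\ge\beta/(6M)$. Hence all rounds fail with probability at most $\alpha/2$. ∎

### 3.2 The Quantum Algorithm

> **Algorithm 1 (Quantum round; $M=2$, $\phi_j^2=\gamma/n$).**
> 1. With probability $1/2$, run the circuit of Fact 4 with $F'=2F$ and error $\xi$. Return its item, or $\bot$ on failure.
> 2. With probability $\gamma/2$, return a uniformly random item.
> 3. With the remaining probability, return $\bot$.

This is a round in the sense of Definition 3, and we call the resulting algorithm $\mathcal A_Q$. It is the Kerenidis–Prakash algorithm with a polynomial filter and a small chance of a random recommendation.

The *passive* algorithm $\mathcal A_Q^0$ returns $\bot$ in case 2, so its floor is zero. Both algorithms run in time $(\sqrt K/\beta)\,\mathrm{polylog}(mnF/(\alpha\beta))$.

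### 3.3 The Quantum-Inspired Algorithm

Let $c_j=\|Te_j\|/(2F)$, so that $\sum_jc_j^2\le1/4$. Put $B=12d^4$. The next lemma is proved in Appendix A.

**Lemma 2.** *We can write $v_j=c_jw_j$ with $|w_j|\le B$. Given two-sided access, an item $j$ and $\zeta\in(0,1/2)$, one can draw a random variable $X$ with $|X|\le B$ and $|\mathbb EX-w_j|\le\zeta$ in worst-case time $\mathrm{poly}(d,\log(1/\zeta))$.*

Fix an integer $q\ge1$, and set
$$M=4B^2,\qquad\phi_j^2=\gamma\max\Big\{\frac1n,\frac{c_j^2}q\Big\},\qquad\zeta=\frac\xi2,\qquad N=\Big\lceil\frac{2B^2q}\gamma\ln\frac4\zeta\Big\rceil.$$

> **Algorithm 2 (Classical round).**
> 1. Propose item $j$ with probability $u_j=(1/n+c_j^2)/2$. With the remaining probability, return $\bot$.
> 2. Let $\bar X$ and $\bar X'$ be independent averages, each of $N$ draws from Lemma 2.
> 3. Put $Y=(c_j^2\bar X\bar X'+\phi_j^2)/(Mu_j)$. Return $j$ with probability $\max\{Y,0\}$, and $\bot$ otherwise.

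We check that this is a round. Clearly $\|\phi\|^2\le2\gamma$ and $\sum_ju_j\le5/8$. Also $|Y|\le1$, because $c_j^2B^2+\phi_j^2\le4B^2u_j$.

By Hoeffding's inequality, both averages lie within $\sqrt{\gamma/q}$ of their common mean except with probability $\zeta$. When they do,
$$\bar X\bar X'\ge-(\bar X-\bar X')^2/4\ge-\gamma/q,$$
and so $Y\ge0$. Replacing $Y$ by $\max\{Y,0\}$ therefore changes its mean by at most $\zeta$. Independence gives $|\mathbb E\bar X\bar X'-w_j^2|\le2B\zeta$. The $j$-th term of (3) is thus at most $2\zeta u_j$, which proves (3).

The resulting algorithm $\mathcal A_C^q$ has worst-case time $q\cdot\mathrm{poly}(K,1/\alpha,1/\beta,\log(nF))$.

## 4 Threat Model

**Centralized service.** A trusted server holds $T$. For each request $x$, it runs its algorithm afresh and returns one item. The requester supplies $x$, so we protect the database and do not hide $x$ from its owner. This division is customary in private recommendation [15]. It differs from [3], where the requester's row is protected too.

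**Adversary.** The adversary knows the algorithm, chooses requests adaptively and sees the returned items. Privacy must hold throughout $\mathcal T$, including on matrices for which accuracy is not promised. Our algorithms can be padded to a fixed running time, so timing reveals nothing further.

**Neighbouring relation.** Larger $p$ protects more changes. Frobenius neighbours include a unit change to one rating. If rows have norm at most $1/2$, they also include the replacement of a user. Spectral neighbours include a unit change to one rating of each of $\min\{m,n\}$ users at once, on distinct items.

The spectral relation fits the low-rank model. If $T$ is a population pattern plus independent personal deviations, the deviations have large Frobenius norm but small spectral norm. Spectral privacy limits what is revealed about all of them together.

## 5 Perturbation Methods

### 5.1 Perturbing the Amplitudes

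The first lemma is a robustness bound of the kind given in [9]. We include a short proof.

**Lemma 3.** *For $T,T'\in\mathcal T$ and the same request, $\|v-v'\|\le d\|T-T'\|/F$.*

**Proof.** Assume $H\ne H'$. Let $H_0$ lie on the segment between them, and put $Z=(H'-H)/(2\|H'-H\|)$. For $|t|\le1$ we have $\|H_0+tZ\|\le1$.

For unit vectors $y,y'$, the polynomial $t\mapsto y^\top f(H_0+tZ)y'$ therefore has degree at most $d$ and is bounded by one on $[-1,1]$. By Bernstein's inequality, its derivative at zero is at most $d$ in absolute value. Integrating along the segment gives
$$\|f(H)-f(H')\|\le2d\|H-H'\|=d\|T-T'\|/F.\qquad∎$$

**Lemma 4.** *Let $a,a'\in\mathbb R^n$ be nonnegative, with squared norms at most $3/4$. Let $P,P'$ be the distributions on $[n]\cup\{\bot\}$ with $P(j)=a_j^2$ and $P'(j)=a_j'^2$. Then $h^2(P,P')\le4\|a-a'\|^2$.*

*Suppose also that $\omega\ge1$, and that $a_j,a'_j\ge b>0$ and $|a_j-a'_j|\le b/(8\omega)$ for all $j$. Then $D_\lambda(P\|P')\le40\lambda\|a-a'\|^2$ for $1\le\lambda\le\omega$.*

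**Proof.** The function $\sqrt{1-t^2}$ is $\sqrt3$-Lipschitz on $[0,\sqrt3/2]$. So the amplitudes of $\bot$ differ by at most $\sqrt3\|a-a'\|$, which gives the first claim.

For the second claim, $\sqrt n\,b\le\sqrt3/2$ implies that the amplitudes of $\bot$ differ by at most $3/(16\omega)$. Both are at least $1/2$. Every likelihood ratio $t=P/P'$ therefore lies in $[e^{-1/\omega},e^{1/\omega}]$. For $1<\lambda\le\omega$, Taylor's theorem gives
$$t^\lambda-1-\lambda(t-1)\le\tfrac e2\lambda(\lambda-1)(t-1)^2\le10\lambda(\lambda-1)(\sqrt t-1)^2.$$
Taking expectations under $P'$ gives $D_\lambda\le10\lambda h^2$. The case $\lambda=1$ follows by continuity. ∎

### 5.2 Perturbations That Classical Algorithms Cannot Ignore

Fix the request $x=\mathbf 1/\sqrt n$. For $z\in\{0,1\}^n$, define
$$T_z=s\,\mathbf 1z^\top,\qquad s=2\sigma/\sqrt{mn}.$$
In $T_z$, every user likes exactly the items with $z_j=1$. We have $\|T_z\|_F\le2\sigma$. If $z$ has at least $n/4$ ones, then $T_z$ meets the conditions of Definition 1. An accurate algorithm then outputs $J$ with
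$$\Pr[z_J=1]\ge9/10.\tag{4}$$
This is the only consequence of accuracy that our lower bounds use.

In both constructions below, $J$ and $J'$ denote the outputs on $T_z$ and on a perturbed matrix $T'$, and $E=T'-T_z$. Probabilities include the choice of the matrices.

**Disguised columns.** Let $0<\theta\le1$, and let $r$ be a positive integer with $r\le\min\{m,n\theta^2\}$. Draw $z$ uniformly, and independently draw a uniform $r$-subset $S\subseteq[n]$. Form $T'$ by replacing each entry of each column $j\in S$, independently, with $s/\theta$ times a random sign of mean $\theta z_j$. This is unbiased randomized response [25] applied to $r$ items.

For $i\in\{0,1\}$, put
$$P_i=\Pr[J\in S,\ z_J=i],\qquad P_i'=\Pr[J'\in S,\ z_{J'}=i].$$

**Lemma 5.** *We have $T'\in\mathcal T$. For an absolute constant $C_1\ge1$,*
$$\mathbb E\|E\|^2\le\frac{C_1\sigma^2}{n\theta^2},\qquad\Pr\Big[\|E\|^2>\frac{C_1\sigma^2}{n\theta^2}\Big]\le2e^{-m}.$$
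*Suppose an accurate classical algorithm always makes at most $q$ two-sided queries, where $q\theta^2\le1/(20\ln n)$. Then*
$$P_1\ge\frac{7r}{8n},\qquad P_0\le\frac r{8n},\qquad P_1'\le2P_0'+\frac r{n^3}.$$

**Proof.** First, $\|T'\|_F^2\le ms^2(n+r/\theta^2)\le8\sigma^2\le F^2$. Given $z$ and $S$, the matrix $E$ is supported on $r\le m$ columns. Its entries are independent, have mean zero and are bounded by $2s/\theta$. Since $ms^2=4\sigma^2/n$, Fact 1 gives both norm bounds.

The vector $z$ has fewer than $n/4$ ones with probability at most $e^{-n/8}\le1/40$. By (4), $\Pr[z_J=0]\le1/8$. The set $S$ is independent of $(z,J)$, which gives the bounds on $P_0$ and $P_1$.

Now consider $T'$. All entries in the columns of $S$ have magnitude $s/\theta$. No norm or sampling distribution depends on their signs, so the algorithm can learn a sign only by reading that entry.

Fix $S$, an item $j\in S$, the other coordinates of $z$, the other columns, and all coins of the algorithm and the oracle. The bit $z_j$ is still uniform. The distinct entries read from column $j$ reveal an initial segment of independent signs $\tau_1,\dots,\tau_q$ of mean $\theta z_j$. The event $J'=j$ is determined by this sequence.

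The likelihood ratio of the sequence, for $z_j=1$ against $z_j=0$, is
$$\prod_t(1+\theta\tau_t)\le\exp\Big(\theta\sum_t\tau_t\Big).$$
When $z_j=1$, Hoeffding's inequality shows that it exceeds 2 with probability at most
$$\exp\Big(-\frac{(\ln2-q\theta^2)^2}{2q\theta^2}\Big)\le n^{-3}.$$
Hence $\Pr[J'=j,z_j=1]\le2\Pr[J'=j,z_j=0]+n^{-3}$. Average over the other fixed data, sum over $j\in S$, and average over $S$. ∎

With column norms, an algorithm can recognize the disguised columns and spend extra time on them alone. Under row access, the next construction prevents this.

**Decoy columns.** Let $L=10q$, and let $r$ be a positive multiple of $L$ with $r\le\min\{m,n/L\}$. Let $z$ be the indicator of a uniform $\lfloor n/2\rfloor$-subset $G$. Let $S$ be a uniform $r$-subset of the complement of $G$. For each row $i$, independently draw a uniform $(r/L)$-subset $U_i\subseteq S$. Set
$$E_{ij}=s\big(1-L\cdot\mathbf 1[j\in U_i]\big)\quad\text{for }j\in S,$$
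and $E_{ij}=0$ for $j\notin S$. A column of $S$ looks liked in most rows, but its entries have mean zero.

**Lemma 6.** *We have $T'\in\mathcal T$ and $\mathbb E\|E\|^2=O(\sigma^2q\ln n/n)$. Suppose an accurate classical algorithm with row access makes at most $q$ queries in expectation on every database. Then*
$$\Pr[J\in S]\le\frac r{5n},\qquad\Pr[J'\in S]\ge\frac rn\Big(\Pr[J'\in G]-\frac1{10}\Big).$$
*This remains true if each query reveals an entire row.*

**Proof.** Each row of $E$ has sum zero and squared norm $s^2r(L-1)$. Thus $\|T'\|_F^2\le ms^2(n+rL)\le8\sigma^2$.

Given $S$, the second-moment matrix of a row of $E$ is invariant under permutations of $S$ and annihilates the all-ones vector. Its norm is therefore $s^2r(L-1)/(r-1)\le s^2L$. Fact 2, applied to $E^\top E$, gives
$$\mathbb E\|E\|^2\le2ms^2L+s^2rL\ln r=O(\sigma^2q\ln n/n).$$

Given $G$, the output $J$ is independent of $S$. By (4) it lies outside $G$ with probability at most $1/10$. The complement of $G$ has at least $n/2$ items, so $\Pr[J\in S]\le r/(5n)$.

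On $T'$, reveal the set $V=G\cup S$ for free. All rows have the same known norm, so row norms and row sampling give no information. Reading row $i$ reveals exactly $U_i$.

Let $U$ be the union of the sets revealed during the run. Then $\mathbb E|U|\le qr/L=r/10$. Every $r$-subset of $V$ containing $U$ gives the transcript the same likelihood, so $S$ is conditionally uniform among these subsets. Each item of $V$ therefore lies in $S$ with conditional probability at least $(r-|U|)/n$. Hence
$$\Pr[J'\in S]\ge\frac rn\Pr[J'\in V]-\frac{\mathbb E|U|}n.$$
Since $G\subseteq V$, the claim follows. ∎

## 6 Differential Privacy of the Algorithms

### 6.1 Main Result

For an integer $q\ge1$ and $p\in[2,\infty]$, define
$$\Lambda_p(q)=\frac{\min\{m,n/q\}^{1-2/p}}q.$$

**Theorem 2 (Main Result).** *Assume $\sigma\ge C\ell\sqrt{n/(\alpha\beta)}$ for a sufficiently large absolute constant $C$. There is an order $\omega_0\ge2$, with $\omega_0=\Omega\big(\sigma\sqrt{\alpha\beta/n}/\ell\big)$, such that the following hold for $p$-neighbours.*

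1. *The quantum algorithm $\mathcal A_Q$ is accurate and $\rho$-private up to order $\omega_0$, with $\rho=O\big(\ell^3/(\beta\sigma^2)\big)$.*
2. *The classical algorithm $\mathcal A_C^q$ is accurate and $\rho$-private up to order $\omega_0$, with $\rho=O\big(\ell^3(1+\Lambda_p(q))/(\beta\sigma^2)\big)$.*
3. *Every accurate $\rho$-private algorithm, classical or quantum, has $\rho=\Omega(1/\sigma^2)$.*
4. *Suppose an accurate $\rho$-private classical algorithm makes either (a) at most $q$ two-sided queries in the worst case, or (b) at most $q$ row-access queries in expectation. Then*
$$\rho=\Omega\Big(\frac{\Lambda_p(q)}{\sigma^2\ln^2n}\Big).$$

*Parts 3 and 4 need only the weaker assumption that $h^2(P,P')\le\rho$ on neighbours.*

**Proof of parts 1 and 2.** Accuracy is Lemma 1. Fix neighbours $T,T'$.

We first compare the floors. In $\mathcal A_Q$ they are equal. In $\mathcal A_C^q$,
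$$|\phi_j-\phi'_j|\le\frac{|c_j-c'_j|}{\sqrt q}\le\frac{\|(T-T')e_j\|}{2F\sqrt q}\le\frac1F.$$
Moreover, $\phi_j=\phi'_j$ unless $\max\{c_j^2,c_j'^2\}>q/n$. At most $n/(2q)$ columns satisfy this inequality. The restriction of $T-T'$ to those columns has rank at most $\min\{m,n/q\}$ and Schatten $p$-norm at most one. By (1),
$$\|\phi-\phi'\|^2\le\Lambda_p(q)/F^2.\tag{5}$$

Let $a_j$ be the square root of the probability that a round returns $j$. By (3) and the inequality $(\sqrt y-\sqrt{y'})^2\le|y-y'|$, the vector $\sqrt M\,a$ is within Euclidean distance $\min\{1/F,\frac12\sqrt{\gamma/n}\}$ of the vector with entries $(v_j^2+\phi_j^2)^{1/2}$. With Lemma 3, this gives
$$\sqrt M\,\|a-a'\|\le\frac{d+2}F+\|\phi-\phi'\|.\tag{6}$$
For each $j$, it also gives
$$\sqrt M\,|a_j-a'_j|\le\frac{d+3}F,\qquad\sqrt M\min\{a_j,a'_j\}\ge\frac12\sqrt{\frac\gamma n}.$$

Lemma 4 now applies with $\omega_0=F\sqrt{\gamma/n}/(16(d+3))$, which has the stated size. Composing the $R=O(M\ell/\beta)$ rounds gives
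$$\rho=O\Big(\frac\ell\beta\Big(\frac{d^2}{F^2}+\|\phi-\phi'\|^2\Big)\Big).$$
Both parts follow from $d/F=O(\ell/\sigma)$ and (5).

**Proof of part 3.** Since $\mathcal T$ is convex, any two databases are joined by a chain of $\lceil\|T-T'\|_p\rceil$ neighbouring steps. The triangle inequality gives
$$h(P,P')\le\lceil\|T-T'\|_p\rceil\sqrt\rho.\tag{7}$$
Take $T_z$ and $T_{\mathbf 1-z}$, where $z$ has $\lfloor n/2\rfloor$ ones. Their distance is at most $2\sigma$. By (4), their outputs have total variation distance at least $4/5$. By (2) and (7), $\lceil2\sigma\rceil\sqrt\rho\ge4/5$.

**Proof of part 4.** For either construction of Sec. 5.2, let $I$ denote all random choices that define the matrices. Let $\bar h$ be the Hellinger distance between the laws of $(I,J)$ and $(I,J')$. Its square is the average over $I$ of the squared distance between the two outputs. Since $E$ has rank at most $r$, (1) and (7) give
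$$\bar h^2\le\rho\big(2+2r^{2/p}\,\mathbb E\|E\|^2\big).\tag{8}$$
The hypothesis implies $\sigma^2\ge n$, so the constant 2 in (8) is absorbed by our bounds on the second term.

*Case (a).* Set $\theta^2=1/(20q\ln n)$. If $n\theta^2<1$, then $\Lambda_p(q)\le20\ln n$, and part 3 suffices. Otherwise apply Lemma 5 with
$$r=\min\{m,\lfloor n\theta^2\rfloor\}\ge\frac{\min\{m,n/q\}}{40\ln n}.$$
By (2),
$$\sqrt{\frac{7r}{8n}}-\bar h\le\sqrt{P'_1}\le\sqrt{2P'_0}+\sqrt{\frac r{n^3}}\le\sqrt2\Big(\sqrt{\frac r{8n}}+\bar h\Big)+\sqrt{\frac r{n^3}}.$$
For $n\ge30$ this yields $\bar h\ge\frac17\sqrt{r/n}$. Substituting into (8) gives
$$\frac rn=O\Big(\frac{\rho\,r^{2/p}\sigma^2}{n\theta^2}\Big).$$
Thus $\rho=\Omega(r^{1-2/p}\theta^2/\sigma^2)$, which is the required bound.

*Case (b).* Set $L=10q$. If $\min\{m,n/L\}<L$, then $\Lambda_p(q)\le100$, and part 3 suffices. Otherwise let $r$ be the largest multiple of $L$ not exceeding $\min\{m,n/L\}$. Then $r\ge\min\{m,n/q\}/20$.

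We claim that $\bar h\ge\frac1{10}\sqrt{r/n}$. This is clear if $\bar h>1/10$. If $\bar h\le1/10$, then (2) and (4) give $\Pr[J'\in G]\ge4/5$. Lemma 6 then gives $\Pr[J'\in S]\ge0.7r/n$ and $\Pr[J\in S]\le0.2r/n$. By (2), $\bar h\ge(\sqrt{0.7}-\sqrt{0.2})\sqrt{r/n}$, which proves the claim.

Now (8) and Lemma 6 give $\rho=\Omega\big(r^{1-2/p}/(\sigma^2q\ln n)\big)$. ∎

Theorem 1 is the case $m=n=F$, since $\Lambda_p(q)=1$ at $q=n^{(p-2)/(2p-2)}$. For general dimensions and $p=\infty$, we have $\Lambda_\infty(q)=\min\{m/q,n/q^2\}$, which equals one at $q=\min\{m,\sqrt n\}$.

### 6.2 A Separation Without Added Noise

The next theorem concerns a single request. It does not need the lower bound on $\sigma$ assumed in Theorem 2.

**Theorem 3 (Passive Privacy).** *Consider spectral-norm neighbours.*

1. *For every $\varepsilon\in(0,1]$, the passive algorithm $\mathcal A_Q^0$ is accurate and $\big(\varepsilon,O(\ell^3/(\varepsilon\beta\sigma^2))\big)$-DP.*
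2. *Let $m$ be sufficiently large, $m^2\le n\le2^m$ and $\sigma^2\ge n/m$. Every accurate classical algorithm that is $\big(\frac12,\frac m{100n}\big)$-DP makes $\Omega\big(n/(\sigma^2\ln n)\big)$ two-sided queries in the worst case.*

**Proof.** Inequality (6) holds with $\phi=\phi'=0$. By the first claim of Lemma 4 and subadditivity, the outputs on neighbours satisfy $h^2=O(\ell^3/(\beta\sigma^2))$. For real $y,y'$,
$$y^2\le e^\varepsilon y'^2+(1+1/\varepsilon)(y-y')^2.$$
Apply this to the square roots of the output probabilities and sum over an event. This proves part 1.

For part 2, set $\theta^2=C_1\sigma^2/n$ and $r=m$. Then $n\theta^2\ge n/m\ge r$. Suppose the algorithm makes at most $q$ queries, where $1\le q\le1/(20\theta^2\ln n)$, so that Lemma 5 applies.

The two matrices are neighbours except with probability $2e^{-m}$. Put $\mu=m/n$ and $\delta'=\mu/100+2e^{-m}$. Averaging the DP inequalities gives
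$$P_1\le\sqrt e\,P'_1+\delta',\qquad P'_0\le\sqrt e\,P_0+\delta'.$$
With Lemma 5, these imply
$$\tfrac78\mu\le\tfrac e4\mu+(1+2\sqrt e)\delta'+\sqrt e\,\mu/n^2\le(0.73+o(1))\mu.$$
This is false for large $m$. ∎

For example, fix $K,\alpha,\beta$, take $n=m^3$, and let $\sigma^2$ be a large constant times $m^2$. The noise-free quantum algorithm is then $\big(\frac12,\frac1{100m^2}\big)$-DP in time $\mathrm{polylog}(m)$. A classical algorithm needs $\Omega(m/\log m)$ queries for that guarantee.

### 6.3 Discussion

**Interference as the source of the advantage.** A disguised column consists of large entries whose signs nearly cancel. The quantum algorithm sums them coherently before squaring. A classical algorithm must resolve the small bias from samples. Measurement and $\ell_2$-sampling supply the same randomness, but reaching the distribution to be sampled has very different costs.

**Observable running time.** Case (a) extends to expected cost when the adversary sees the number of queries and privacy covers this number together with the output. Suppose the expected cost is at most $q$ and the error is at most $1/20$. Stopping after $20q$ queries is post-processing, and it raises the error to at most $1/10$. Case (a) then applies.

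**Other low-rank problems.** The lower bounds use only (4). They therefore also apply to private sampling from the top right singular vector, and from the minimum-norm least-squares solution $T^+\mathbf 1$. On $T_z$, both vectors are proportional to $z$.

## 7 Comparison and Limitations

### 7.1 Comparison of Algorithms

Theorem 2 determines how many requests a service can answer within a fixed privacy budget.

Suppose $\lambda=1+2\ln(1/\delta)$ is at most $\omega_0$. By composition, $Q\le1/(2\lambda\rho)$ adaptive requests to our algorithms are $(1,\delta)$-DP.

Conversely, suppose $Q$ independent runs of any algorithm on one request are $(1,1/10)$-DP. Their total variation distance on neighbours is at most $1-0.9/e$. A single run then satisfies $(1-h^2/2)^Q\ge0.9/e$, so $h^2\le3/Q$. Parts 3 and 4 of Theorem 2 apply with $\rho=3/Q$.

Table 1 shows the result.

**Table 1.** Spectral-norm privacy for $m=n=F$ in the typical regime, with $\delta=2^{-\mathrm{polylog}(n)}$. Classical algorithms have two-sided access.

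| Algorithm | Worst-case time per request | $\rho$ | Requests under $(1,\delta)$-DP |
|---|---|---|---|
| Quantum | $\mathrm{polylog}(n)$ | $\tilde\Theta(1/n^2)$ | $\tilde\Theta(n^2)$ |
| Best classical | $\mathrm{polylog}(n)$ | $\tilde\Theta(1/n)$ | $\tilde\Theta(n)$ |
| Best classical | $\tilde\Theta(q)$, $q\le\sqrt n$ | $\tilde\Theta(1/(q^2n))$ | $\tilde\Theta(q^2n)$ |
| Best of any kind | unbounded | $\tilde\Theta(1/n^2)$ | $\tilde\Theta(n^2)$ |

### 7.2 Limitations

**Neighbouring relation.** The separation needs $p>2$. We claim none for record-level or user-level privacy. For those relations, $\mathcal A_C^1$ already achieves the bound that we prove for $\mathcal A_Q$.

**Data conditions.** The perturbed matrices have signed entries, some much larger than the typical entry. The lower bounds do not cover a domain restricted to binary ratings.

**Computational model.** The lower bounds count queries by algorithms that run afresh on each request. They do not cover a server that precomputes the SVD or shares work between requests. Nor do they bound the expected time of an algorithm that has column access and conceals its running time. The quantum algorithm assumes quantum-accessible memory, as in [1].

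## 8 Related Works

**Privacy of quantum algorithms.** The closest work is [3], which posed the privacy comparison studied here. Its analysis concerns record-level changes to incoherent matrices, and our proofs do not use its bounds. Zhou and Ying [20] obtained privacy from depolarizing noise, and our uniform floor plays a similar role. Angrisani, Doosti and Kashefi [21] studied privacy amplification by quantum encodings and quantum-inspired sampling. Quantum advantages in the privacy–utility tradeoff have been shown in the local model [22] and the two-party model [23]. Our advantage is in running time, with a trusted server and classical outputs.

**Limits of dequantization.** Mande and Shao [19] and Chakrabarti et al. [6] prove polynomial separations for dequantized linear algebra. Grønlund and Larsen [18] prove an exponential separation for sparse systems. Chia et al. [4, Sec. 1.6] ask whether the logarithmic dependence of quantum algorithms on precision can be put to meaningful use. Privacy provides one such use: the recommendation needs only constant accuracy, but its distribution must respond very precisely to changes in the data.

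**Private matrix computation and sublinear algorithms.** Privacy under spectral-norm changes was studied by Kapralov and Talwar [7] and by Hardt and Roth [8] for releasing singular vectors. Blocki et al. [24] show that DP and sublinear time can be incompatible for one-way marginals.

**Sampling tools.** Dale, Jennings and Rudolph [16] showed that quantum processing can produce coin biases that classical processing cannot produce exactly. The square of the mean of a random sign is such a bias, and the same obstruction underlies Lemma 5. Turning a bounded unbiased estimate into a coin is a standard Bernoulli factory technique [17]. Lemma 2 builds on Tang's sampling from linear combinations [2] and on the sketched Chebyshev recurrences of Bakshi and Tang [5].

## 9 Conclusion and Future Work

Dequantization preserves the accuracy of quantum recommendation in polylogarithmic time, but it cannot also preserve spectral-norm privacy. We determined the classical cost of that privacy up to logarithmic factors. Among Schatten norms with $p\ge2$, the Frobenius norm is the only one for which the cost is polylogarithmic.

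Three questions remain. Can the classical upper bound be attained with row access alone? Is there a separation for nonnegative ratings? Does the lower bound extend, under a standard hardness assumption, to general data structures with fast updates?

## Appendix A: Deferred Proof of Lemma 2

**Reduction to a bilinear form.** Since $f(0)=0$, write $f(t)=t\,g(t)$. Markov's polynomial inequality gives $|f'|\le d^2$ on $[-1,1]$, and hence $|g|\le d^2$ there. Expand $g=\sum_{t<d}g_t\mathsf T_t$ in Chebyshev polynomials. Each coefficient is at most $2d^2$ in absolute value, so $\sum_t|g_t|\le2d^3$.

If $c_j=0$, then $v_j=0$, and we take $w_j=X=0$. Otherwise put $a=He_{m+j}/c_j$ and $b=\binom0x$. These are unit vectors with sampling and query access, and
$$v_j=c_jw_j,\qquad w_j=a^\top g(H)b,\qquad|w_j|\le d^2.$$

**Lists.** A *list* represents a vector as $y=\sum_k\lambda_kb_k$, where each $b_k$ is $b$ or a normalized nonzero column of $H$. Its *weight* is $W=\sum_k|\lambda_k|$. We add lists by concatenation. If $W>0$, define the distribution
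$$\mu_i=\sum_k\frac{|\lambda_k|}W(b_k)_i^2.$$
Jensen's inequality gives $|y_i|\le W\sqrt{\mu_i}$. We can compute $y_i$ and $\mu_i$, and sample from $\mu$, in time linear in the length of the list. On a list of weight zero, the procedures below return zero.

**Randomized multiplication.** Let $\pi_i=\|He_i\|^2/\|H\|_F^2$. Two-sided access lets us compute and sample from $\pi$. Also $\|He_i\|\le\sqrt{\pi_i}$, because $\|H\|_F\le1$.

Draw $i$ from $(\pi+\mu)/2$, and set $Z=2y_iHe_i/(\pi_i+\mu_i)$. Then
$$\mathbb EZ=Hy,\qquad\|Z\|\le W,\qquad\mathbb E\|Z\|=\sum_i|y_i|\,\|He_i\|\le\|y\|.\tag{9}$$
Let $\mathrm{Mult}(y)$ be the average of $N_0$ independent copies of $Z$. It is a list whose weight is the average of their norms.

**The recurrence.** Using fresh randomness at each step, compute $y_0,\dots,y_{d-1}$ by
$$y_0=b,\qquad y_1=\mathrm{Mult}(y_0),\qquad y_{t+1}=2\,\mathrm{Mult}(y_t)-y_{t-1}.$$
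By (9) and induction, $\mathbb Ey_t=\mathsf T_t(H)b$, and the weight $W_t$ of $y_t$ is always at most $3^t$.

Put $\Delta_t=\mathrm{Mult}(y_t)-Hy_t$. Solving the recurrence gives, for $t\ge1$,
$$y_t-\mathsf T_t(H)b=\mathsf U_{t-1}(H)\Delta_0+2\sum_{k=1}^{t-1}\mathsf U_{t-1-k}(H)\Delta_k.$$
Here $\mathsf U_k$ is the Chebyshev polynomial of the second kind, and $\|\mathsf U_k(H)\|\le k+1$. Therefore
$$\|y_t\|\le1+t^2\max_{k<t}\|\Delta_k\|.$$

Call step $t$ *good* if $\|\Delta_t\|\le d^{-2}$ and $\mathrm{Mult}(y_t)$ has weight at most 3. If all earlier steps are good, then $\|y_t\|\le2$ and $W_t\le1+6t\le6d$.

The Hilbert-space Hoeffding inequality [14, Thm. 3.5] states that an average of $N_0$ independent centred vectors of norm at most $\nu$ has norm above $u$ with probability at most $2e^{-N_0u^2/(2\nu^2)}$. Apply it to $\Delta_t$ with $\nu=12d$ and $u=d^{-2}$. Apply the scalar Hoeffding inequality to the weight, whose mean is at most 2 by (9). Given that all earlier steps are good, step $t$ fails to be good with probability at most $3e^{-N_0/(288d^6)}$.

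**The estimate.** Form the list $y=\sum_tg_ty_t$, with weight $W$ and distribution $\mu$. Draw $i$ with probability $(a_i^2+\mu_i)/2$, and put
$$X_0=\frac{2a_iy_i}{a_i^2+\mu_i}.$$
Then $\mathbb EX_0=w_j$ and $|X_0|\le W$. We always have $W\le2d^33^d$. If every step is good, then $W\le12d^4=B$.

Return $X=X_0$ if $|X_0|\le B$, and $X=0$ otherwise. The bias is at most
$$2d^33^d\cdot3d\,e^{-N_0/(288d^6)}.$$
This is at most $\zeta$ for some $N_0=O\big(d^6(d+\log(1/\zeta))\big)$. Every list has length $O(d^2N_0)$, and we draw $O(dN_0)$ indices. The worst-case running time is therefore $\mathrm{poly}(d,\log(1/\zeta))$. ∎
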